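# A Cube-Root Barrier for Learning to Rank over Skip-and-Click Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

SAROS trains a recommender system on blocks of skipped items followed by clicked ones, and limits the number of blocks per user by a cap $B$. We determine how good the ranking is once this training objective has been minimized exactly. Our measure is the distortion, the worst-case ratio between the best attainable value of a ranking metric and its value at the population minimizer. We assume the unregularized logistic loss, free scores, and sessions that show $M$ items in uniformly random order, at most half of which are clicked.

For Precision@$K$ with $K\le M/2$, we give the distortion, up to absolute constants, of every rule that weights blocks nonnegatively according to the click pattern. Keeping the first $B$ blocks gives $\Theta(M/B+\sqrt{B/K})$, and no such rule beats $\Omega((M/K)^{1/3})$. For full-list mean average precision, the best cap is $B\asymp M^{1/3}$, with distortion $\Theta(M^{1/3})$, and no such rule beats $\Omega((M/\ln M)^{1/3})$. Discarding the sessions that exceed the cap is polynomially worse than truncating them. For fixed $K$, no single cap reaches the exponent $1/3$ for both metrics, but damping the later blocks does.

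## 1 Introduction

Recommender systems that learn from clicks usually minimize a pairwise loss and are then evaluated with a metric that favours the top of the list. SAROS (Burashnikova et al., 2019, 2020) forms its pairs inside blocks, each made of a run of skipped items and the clicks that follow. It guards against abnormally active users with a cap $B$ on the number of blocks. Its authors prove convergence rates and report good MAP and NDCG values. They observe that quality depends on $B$, and leave the automatic choice of $B$ to future work.

A better convergence rate can only bring the algorithm to the minimizer of its objective sooner. The quality of that minimizer therefore limits what faster optimization can achieve. We show that the cap changes this quality by polynomial factors, and that it can fail in two ways. A small cap lets sessions with few clicks outweigh sessions with many. A large cap lets rare, very active sessions push a popular item down the list.

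In this paper, we study the population minimizer of the unregularized logistic block loss over free scores. Sessions show $M$ items in random order, and at most half are clicked.

- We give a formula, tight up to absolute constants, for the Precision@$K$ distortion of every nonnegative weighting of blocks by click pattern ($K\le M/2$). It also holds for NDCG@$K$ in the normalization of the SAROS paper, up to an additive $\log_2(1+K)$. The optimum over all weightings is $\Theta((M/K)^{1/3})$, and a cap attains it.
- For full-list MAP, we find the order of the distortion at every $B$, both when long sessions are truncated and when they are discarded. The best values are $\Theta(M^{1/3})$ and $\Theta(M^{2/5})$. No weighting improves on the former by more than a factor $O((\ln M)^{1/3})$.
- We show that a damped cap has distortion $O(M^{1/3})$ for Precision@$1$ and MAP together. Every plain cap has distortion $\Omega(M^{3/7})$ for one of the two.

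Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 contains the theorems and their proofs. Section 5 compares the rules, and Section 6 concludes.

## 2 Related work

The pairwise logistic loss for implicit feedback is that of BPR (Rendle et al., 2009). Convex pairwise losses are known to be inconsistent for ranking (Duchi et al., 2010; Gao and Zhou, 2011). The weighted losses to which we reduce SAROS are those studied in multilabel ranking by Gao and Zhou and by Dembczyński et al. (2012). These works concern the fraction of misordered pairs. They do not bound the multiplicative loss at the top of the list.

For average precision, Calauzènes et al. (2012) proved that no convex loss on scores is calibrated. Ramaswamy and Agarwal (2016) showed that calibration needs quadratically many dimensions. Struminsky et al. (2018) quantified the inconsistency of a quadratic surrogate through its calibration function.

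The notion of distortion comes from social choice (Procaccia and Rosenschein, 2006). The closest analysis we know is that of Gölz et al. (2025), who apply it to the Bradley–Terry fit of a heterogeneous population. In their social choice setting, pairs are drawn independently of the user, and the distortion is bounded independently of the number of alternatives. In a block loss, the clicks themselves decide which pairs are compared and with what weight. To our knowledge, the dependence of the distortion on these weights, and thus on the cap, has not been determined before.

## 3 Framework and Problem Setting

The items are $[M]=\{1,\dots,M\}$. We write $h=\lfloor M/2\rfloor$ and $\sigma(z)=1/(1+e^{-z})$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $M$ exceeds an absolute constant.

A session shows all the items, and the user clicks a random set $Y$ with law $P$. We put $s=|Y|$, $y_i=\mathbf 1\{i\in Y\}$ and $p_i=\mathbb E y_i$. The score $x_i$ of item $i$ is the dot product of its embedding with that of the user. As in calibration theory, we consider one score vector $x\in\mathbb R^M$ and many sessions. These come from one user, or from users whom the model does not distinguish.

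**Assumption 1.**

1. $1\le s\le h$ almost surely.
2. The display order is uniformly random and independent of $Y$.
3. The scores are unconstrained and the regularization parameter is zero.

The second condition rules out position bias, so the lower bounds below are not caused by it. For one user vector, embeddings of dimension one already give unconstrained scores.

For a ranking $\pi$, let $T_n=\{\pi(1),\dots,\pi(n)\}$ and $t_n=|Y\cap T_n|$. With $d_r=1/\log_2(1+r)$, the metrics are
$$
\mathrm{Prec@}K=\frac{\mathbb E t_K}{K},\qquad
\mathrm{NDCG@}K=\frac{\sum_{r\le K}d_rp_{\pi(r)}}{\sum_{r\le K}d_r},\qquad
\mathrm{MAP}=\mathbb E\,\mathrm{AP}(Y),
$$
where $\mathrm{AP}(Y)=\frac1s\sum_{r}y_{\pi(r)}t_r/r$. The normalization of NDCG is that of Burashnikova et al. (2020).

### 3.1 Learning objective

The *pattern* of a session is its word of skips and clicks in display order. A *block* is a maximal run of skips together with the maximal run of clicks that follows it. Its loss is the average of $\ln(1+e^{x_j-x_i})$ over its clicked items $i$ and skipped items $j$.

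A *rule* gives each block a nonnegative weight that depends only on the pattern. Let $\kappa(s)$ be the expected total weight in a session with $s$ clicks, and put
$$
w(s)=\frac{M\kappa(s)}{s(M-s)} .
$$

**Lemma 1.** *The expected weighted sum of the block losses of a session is $\mathcal L_w(x)/M$, where*
$$
\mathcal L_w(x)=\sum_{i\ne j}C_{ij}\ln(1+e^{x_j-x_i}),\qquad C_{ij}=\mathbb E[w(s)\,y_i(1-y_j)].
$$

*Proof.* Condition on $Y$ and on the pattern. Any click position and any skip position then carry a uniform pair from $Y\times([M]\setminus Y)$. So the expected loss of every block is the average over these $s(M-s)$ pairs. The law of the pattern depends only on $s$. ∎

We identify a rule with $w$ and assume $w\not\equiv0$. We call $P$ *admissible* if the digraph with arcs $\{(i,j):C_{ij}>0\}$ is strongly connected. Then $\mathcal L_w$ has a minimizer, unique up to an additive constant (Zermelo, 1929; Ford, 1957). It satisfies, for every $j$,
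$$
\sum_iC_{ji}\,\sigma(x_i-x_j)=\sum_iC_{ij}\,\sigma(x_j-x_i). \tag{1}
$$

The *distortion* of $w$ for a metric $Q$ is
$$
\mathrm{Dist}_Q(w)=\sup_{P,\pi}\ \frac{\max_{\pi'}Q(\pi')}{Q(\pi)},
$$
where $P$ is admissible and $\pi$ sorts the minimizer in decreasing order. None of our bounds depends on how ties are broken.

### 3.2 The rules of SAROS

Let $Z$ be the number of blocks, and let $1\le B\le h$ be an integer. Burashnikova et al. (2020) describe the cap in two ways.

- **Truncation**, as in their pseudo-code (up to a shift of $B$ by one), keeps the first $B$ blocks. Here $\kappa(s)=\mathbb E\min(Z,B)$, and we call the weight $w_B$.
- **Discarding**, as in their text, drops sessions with more than $B$ blocks. Here $\kappa(s)=\mathbb E[Z\mathbf 1\{Z\le B\}]$, and we call the weight $\bar w_B$.

Their lower threshold $b$ is treated in Section 5. We say that $w$ has *type $B$* if
$$
\tfrac15\min(1,B/s)\le w(s)\le2\min(1,B/s)\qquad\text{for all } s\le h.
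$$
The per-user normalized pairwise loss, which is their stated objective, has $\kappa\equiv1$ and hence type $1$.

**Lemma 2.** *Without a cap, $w\equiv1$. The weight $w_B$ is at most $1$ and has type $B$. The weight $\bar w_B$ is at most $1$, equals $1$ for $s\le B$, and satisfies*

1. *$\bar w_B(s)\le16B/s^2$ for $s\ge4B$, and hence $s^2\bar w_B(s)\le16B^2$ for all $s$;*
2. *$\bar w_B(3B)\le(288B^2/M^2)^B$ if $6B\le M$.*

*Proof.* The variable $Z$ counts the adjacent skip–click pairs in a uniform pattern. Two such pairs cannot overlap, so
$$
\nu:=\mathbb EZ=\frac{s(M-s)}M\in[s/2,s],\qquad
\mathbb EZ(Z-1)=\nu\,\frac{(s-1)(M-s-1)}{M-1}\le\nu^2 .
$$
Thus $w=\kappa/\nu$ and $\operatorname{Var}Z\le\nu$. This gives the claim without a cap, the bounds by $1$, and $w_B\le2B/s$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\min(Z,B)\ge\mathbb E\frac{BZ}{Z+B}\ge\frac{B\nu^2}{\mathbb E[Z(Z+B)]}\ge\frac{B\nu}{\nu+1+B}\ge\frac{Bs}{s+4B}\ge\frac{\min(s,B)}5 .
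$$
So $w_B$ has type $B$.

Since $Z\le s$, we have $\bar w_B(s)=1$ for $s\le B$. In general $\bar w_B(s)\le(2B/s)\Pr(Z\le B)$. For $s\ge4B$ we have $B\le\nu/2$, and Chebyshev's inequality gives $\Pr(Z\le B)\le4/\nu\le8/s$. This proves item 1.

Exactly $\binom sz\binom{M-s}z$ patterns have $z$ blocks. Indeed, a pattern is determined by which skips are followed by a click and which clicks are preceded by a skip. For $s=3B$ this yields
$$
\Pr(Z\le B)\le2^{3B}\binom MB\Big/\binom M{3B}\le8^B(6B/M)^{2B},
$$
which proves item 2. ∎

## 4 Distortion analysis

### 4.1 A balance inequality and two constructions

All the upper bounds rest on the next lemma. Inside expectations, $w$ stands for $w(s)$.

**Lemma 3.** *Let $\pi$ sort the minimizer $x$, and let $n\in[M]$. Put*
$$
R=\sum_i\sigma(x_i-x_{\pi(n)}),\qquad \alpha=\frac{\mathbb E[wt_n]}n,\qquad \gamma=\mathbb E[ws\,\mathbf 1\{t_n>n/2\}].
$$
*Then $R\ge n/2$, and*
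$$
\mathbb E[ws\,\mathbf 1\{t_n\le n/2\}]\le6R\alpha, \tag{2}
$$
$$
\mathbb E[wy_j]\le6\alpha+\gamma/R\qquad\text{for every } j\notin T_n. \tag{3}
$$

*Proof.* Write $\theta_i=\sigma(x_i-x_{\pi(n)})$. On $T_n$ we have $\theta_i\ge1/2$, so $R\ge n/2$.

Sum (1) over $j\in T_n$. The pairs inside $T_n$ cancel. For $j\in T_n$ and $i\notin T_n$, we have $\sigma(x_j-x_i)\ge1/2$ and $\sigma(x_i-x_j)\le\theta_i$. Hence
$$
\tfrac12\mathbb E[w(s-t_n)(n-t_n)]\le R\,\mathbb E[wt_n]=Rn\alpha .
$$
It follows that $\mathbb E[w(s-t_n)\mathbf 1\{t_n\le n/2\}]\le4R\alpha$. Adding $\mathbb E[wt_n]\le2R\alpha$ gives (2).

If $j\notin T_n$, then $\sigma(x_i-x_j)\ge\theta_i$ for all $i$. So (1) gives
$$
\mathbb E\Big[wy_j\sum_{i\notin Y}\theta_i\Big]\le\mathbb E[w(1-y_j)s].
$$
Adding $\mathbb E[wy_j\sum_{i\in Y}\theta_i]\le\mathbb E[wy_js]$, we get $R\,\mathbb E[wy_j]\le\mathbb E[ws]\le6R\alpha+\gamma$. ∎

The lower bounds use two families of laws. We describe them by unnormalized masses, which changes neither the minimizer nor any ratio. The *click mass* of an item is the total mass of the sessions that click it.

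Both families contain a set $S$ of size $k$ and *target sessions* of total mass $k/m$, where $m\le k$. A target session clicks a uniform $m$-subset of $S$, so these sessions give each item of $S$ click mass $1$.

In both families the law is invariant under permutations within each class of items. By uniqueness, the minimizer is constant on classes. The terms of (1) inside a class therefore cancel.

**Construction I (light sessions outweigh the target).** Let $k,q\le h$ and $w(q)>0$. Add sessions that click a uniform $q$-subset of $[M]\setminus S$, giving each of these items click mass $\varepsilon>w(m)/w(q)$. For admissibility, also add a mass $\delta>0$ of uniform $q$-subsets of $[M]$.

For $j\in S$ and $i\notin S$, equation (1) gives $x_j-x_i=\ln(C_{ji}/C_{ij})$. Moreover $C_{ji}-C_{ij}=w(m)-\varepsilon w(q)<0$. So **$S$ is ranked last**. We always let $\delta\downarrow0$ and $\varepsilon\downarrow w(m)/w(q)$.

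**Construction II (heavy sessions push the target down).** Split $[M]\setminus S$ into a set $F$ of size $n$ and a set $O$ of size $L=M-k-n$. Assume
$$
k\le M/8,\qquad q\le h,\qquad 2n\le g\le h,\qquad w(m),w(q),w(g)>0 .
$$
Then $L\ge M/2\ge n$. Add two kinds of sessions.

- *Supporting sessions* click a uniform $q$-subset of $F$ if $q\le n$. Otherwise they click all of $F$ and a uniform $(q-n)$-subset of $O$. They give each item of $F$ click mass $\varepsilon_1$.
- *Heavy sessions* click all of $F$ and a uniform $(g-n)$-subset of $O$. They have total mass $\varepsilon_2$.

The masses are
$$
\varepsilon_1=\frac{3k\,w(m)}{n\,w(q)},\qquad \varepsilon_2=\frac{5n\,w(m)}{g\,w(g)} .
$$
There are arcs in both directions between $S$ and every other item, so the law is admissible.

**Lemma 4.** *In Construction II, $x_F>x_S$.*

*Proof.* Suppose that $x_S\ge x_F$, and put $z=\sigma(x_O-x_S)\le\sigma(x_O-x_F)$.

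Apply (1) to an item of $F$. A supporting session skips a given item of $O$ with probability at least $1-q/(M-k)\ge1/3$. So the left side is at least $L\varepsilon_1w(q)z/3$. Every session that clicks in $O$ clicks all of $F$, so the right side equals $k\,w(m)\sigma(x_F-x_S)\le k\,w(m)/2$. Therefore $Lz\le n/2$, and in particular $z\le1/2$.

Now apply (1) to an item of $S$. The left side is $w(m)\big(n\sigma(x_F-x_S)+Lz\big)\le n\,w(m)$. The heavy sessions contribute to the right side at least
$$
\varepsilon_2w(g)(g-n)(1-z)\ge\varepsilon_2w(g)g/4=\tfrac54n\,w(m).
$$
This is a contradiction. ∎

### 4.2 The top of the list

With all maxima taken over $1\le m\le h$, put
$$
w_*=\max_m w(m),\qquad W=\max_m m\,w(m),\qquad
\Lambda_K(w)=\max_m\frac{w_*+\sqrt{w_*W/\max(m,K)}}{w(m)} .
$$
We set $\Lambda_K=\infty$ if $w$ vanishes somewhere.

**Theorem 1.** *Under Assumption 1, for every rule $w$ and every $K\le h$,*
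$$
\frac{\Lambda_K}{14}\le\mathrm{Dist}_{\mathrm{Prec@}K}(w)\le15\Lambda_K,\qquad
\frac{\Lambda_K}{14}\le\mathrm{Dist}_{\mathrm{NDCG@}K}(w)\le O(\Lambda_K)+\log_2(1+K).
$$

*Proof. Lower bounds.* Fix $m$, let $k=\max(m,K)$, and choose $q$ with $w(q)=w_*$. In both constructions, at least $K$ items have click mass at least $1$. So for either metric it suffices to bound the click masses of the first $K$ items of $\pi$.

Construction I gives $\mathrm{Dist}\ge w_*/w(m)$. This settles the case $w(m)=0$. It also settles the case $W\le64kw_*$, in which $\sqrt{w_*W/k}\le8w_*$.

Otherwise, choose $g$ with $g\,w(g)=W$ and put $n=\lceil\sqrt{kW/w_*}\,\rceil$. Since $g\ge W/w_*>64k$, we have $k\le M/8$ and $K\le n\le2\sqrt{kg}\le g/4$. So Construction II applies. By Lemma 4, the first $K$ items lie in $F\cup O$. Each of them has click mass at most
$$
\varepsilon_1+\varepsilon_2\le13\,w(m)\sqrt{k/(w_*W)} .
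$$
Combining the two bounds gives $(w_*+\sqrt{w_*W/k})/w(m)\le14\,\mathrm{Dist}$.

*Upper bounds.* Assume $\Lambda_K<\infty$ and let $V=\mathbb Et_K/K$. Apply Lemma 3 with $n=K$. We have $\alpha\le w_*V$ and $\Pr(t_K>K/2)\le2V$, so $\gamma\le2WV$.

Let $S$ be a set of $r\le K$ items outside $T_K$. We claim that
$$
\mathbb E|Y\cap S|/r\le14\Lambda_rV. \tag{4}
$$
Write $\bar s=\max(s,r)$ and split the sessions into three groups.

- The sessions with $t_K>K/2$ contribute at most $2V\le2\Lambda_rV$.
- Consider those with $t_K\le K/2$ and $R\le\sqrt{\bar sW/w_*}$. For them $|Y\cap S|/r\le s/\bar s$, and $Rw_*/\bar s\le\sqrt{w_*W/\bar s}\le\Lambda_rw(s)$. Hence $|Y\cap S|/r\le\Lambda_r\,ws/(Rw_*)$. By (2), they contribute at most $6\Lambda_rV$.
- For the remaining ones, $W/R\le\sqrt{w_*W/\bar s}$, so $6w_*+2W/R\le6\Lambda_rw(s)$. By (3), $\mathbb E[w|Y\cap S|]/r\le(6w_*+2W/R)V$. So they contribute at most $6\Lambda_rV$.

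This proves (4). In any ranking, the items of $T_K$ contribute at most $V$ to Prec@$K$. The other items contribute at most $14\Lambda_KV$, by (4) with $r=K$. This gives the bound $15\Lambda_K$.

For NDCG, let $\Delta=\sum_{r\le K}d_rp_{\pi(r)}\ge Kd_KV$. In any ranking, the items of $T_K$ contribute at most $KV\le\Delta\log_2(1+K)$ to the numerator. By (4), the $r$-th largest $p_i$ outside $T_K$ is at most $14\Lambda_rV\le14\sqrt{K/r}\,\Lambda_KV$. Since $d_r\le d_K(1+\log_2(K/r))$, we have $\sum_{r\le K}d_r\sqrt{K/r}\lesssim Kd_K$. So the other items contribute $O(\Lambda_K\Delta)$. ∎

The usual versions of AP@$K$, and NDCG@$K$ with a session-dependent normalization, lie between $K^{-2}\mathbf 1\{t_K\ge1\}$ and $\mathbf 1\{t_K\ge1\}$. So does $t_K/K$. Theorem 1 therefore also covers metrics such as MAP@5 and MAP@10, up to a factor depending only on $K$.

**Corollary 1.** *Let $K\le h$.*

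1. *Every rule has $\Lambda_K\ge(h/K)^{1/3}$.*
2. *A rule of type $B$ has $\Lambda_K\asymp M/B+\sqrt{B/K}$. This is of order $(M/K)^{1/3}$ when $B\asymp(M^2K)^{1/3}$.*
3. *For every $B$, discarding has $\Lambda_K\gtrsim\sqrt{M/K}$, which is the order obtained without a cap.*

*Proof.* Taking $m=h$ gives $\Lambda_K\ge hw_*/W$, and taking $m=1$ gives $\Lambda_K^2\ge W/(Kw_*)$. Their product proves item 1.

For type $B$, we have $w_*\asymp1$ and $W\asymp B$. The same two choices of $m$ give the lower bound in item 2. The terms with $m\le B$ are $O(1+\sqrt{B/K})$, and those with $m>B$ are $O(m/B)$. This gives the upper bound.

For item 3, note that $w_*=1$. If $4B\le h$, Lemma 2 gives $\Lambda_K\ge1/\bar w_B(h)\ge h/4$. Otherwise $W\ge B>h/4$, and we take $m=1$. ∎

### 4.3 Mean average precision

Put $c_r=1/(r(r+1))$ for $r<M$ and $c_M=1/M$. Summation by parts gives
$$
s\,\mathrm{AP}(Y)=\sum_{r=1}^Mc_r\,\frac{t_r(t_r+1)}2 . \tag{5}
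$$

**Lemma 5.** *In the ranges of the parameters allowed by the two constructions, with $q\le n$ in the second,*
$$
\frac1{\mathrm{Dist}_{\mathrm{MAP}}}\le\frac mM+\frac{w(m)}{w(q)}\Big(1+\frac{\ln M}q\Big), \tag{6}
$$
$$
\frac1{\mathrm{Dist}_{\mathrm{MAP}}}\lesssim\frac mn\Big[1+\frac{w(m)}{w(q)}\Big(1+\frac{\ln M}q\Big)\Big]+\frac{w(m)}{w(g)}\Big(\frac{n^2}{g^2}+\frac nM\Big). \tag{7}
$$

*Proof.* Let $Y$ be a uniform $q$-subset of a set of $N$ items. The $r$-th best of these items has rank at least $r$. So for every ranking and $N\ge2$,
$$
\mathbb E\,\mathrm{AP}(Y)\le\frac1N\sum_{r\le N}\frac1r\Big(1+\frac{(r-1)(q-1)}{N-1}\Big)\le\frac{q+\ln N}N. \tag{8}
$$
The final bound is trivial for $N=1$. In both constructions take $k=m$. Putting $S$ first then achieves an unnormalized MAP of at least $1$.

In Construction I, $\mathrm{AP}(S)\le m/M$. The sessions outside $S$ have mass $\varepsilon(M-m)/q$. So (8) gives (6).

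In Construction II, $\mathrm{AP}(S)\le m/n$ by Lemma 4. The supporting sessions have mass $3m\,w(m)/(q\,w(q))$, and (8) applies to them with $N=n$. For a heavy session $Y=F\cup Y'$, identity (5) and the inequality $(a+a')^2\le2a^2+2a'^2$ give
$$
g\,\mathrm{AP}(Y)\le2n\,\mathrm{AP}(F)+2(g-n)\mathrm{AP}(Y').
$$
By (8), $\mathbb E\,\mathrm{AP}(Y)\le2n/g+2(g+\ln M)/L\lesssim n/g+g/M$. Here we used $\ln M/M\le2/\sqrt M\le n/g+g/M$. Multiplying by $\varepsilon_2$ gives the last term of (7). ∎

**Theorem 2.** *Under Assumption 1, for $1\le B\le h$:*

1. *Every rule of type $B$, and in particular truncation, has*
$$
\mathrm{Dist}_{\mathrm{MAP}}\asymp\sqrt{\frac M{B+\ln M}}+\min\big\{(B^2M)^{1/5},\sqrt M\big\}.
$$
2. *Discarding has $\mathrm{Dist}_{\mathrm{MAP}}\asymp M/B+\min\{B^{2/3},\sqrt M\}$.*
3. *Every rule has $\mathrm{Dist}_{\mathrm{MAP}}\gtrsim(M/\ln M)^{1/3}$.*

*Proof.* Write $\ell=\lceil\ln M\rceil$, $H=\min\{(B^2M)^{1/5},\sqrt M\}$ and $\bar H=\min\{B^{2/3},\sqrt M\}$. Distinguishing the cases $B<M^{1/3}$ and $B\ge M^{1/3}$ shows that the expression in item 1 is $\Omega(M^{1/3})$. The one in item 2 is $\Omega(M^{2/5})$.

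*Lower bound in item 1.* Apply (6) with $q=\ell$ and $m=\lceil\sqrt{M(B+\ell)}\,\rceil$. Since $w(m)/w(\ell)\lesssim(B+\ell)/m$, this gives the first term. If this $m$ exceeds $h$, the first term is $O(1)$ and there is nothing to prove.

If $B<M^{1/3}$, the first term dominates $H$. Otherwise apply (7) with $m=1$, $q=\ell$, $n=\lceil H\rceil$ and $g=\lceil\sqrt{nM}\,\rceil$. We have $w(1)/w(\ell)\lesssim1$ and $w(1)/w(g)\lesssim1+g/B$. Therefore
$$
\frac1{\mathrm{Dist}}\lesssim\frac1n+\frac nM+\frac{n^{3/2}}{B\sqrt M}\lesssim\frac1H .
$$

*Lower bound in item 2.* The bound $M/B$ is trivial for $B>M/34$. For smaller $B$, we have $288B^2/M^2\le1/4$. Lemma 2 then gives $\bar w_B(3B)\lesssim B^24^{-B}/M^2\lesssim M^{-2}$. So (6) with $m=3B$ and $q=1$ yields $\mathrm{Dist}\gtrsim M/B$.

If $B<M^{3/5}$, this dominates $\bar H$. Otherwise apply (7) with $m=1$, $q=\ell$, $n=\lceil\bar H\rceil$ and $g=B$. The three weights equal $1$, so $1/\mathrm{Dist}\lesssim1/n+n^2/B^2+n/M\lesssim1/\bar H$.

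*Item 3.* Put $D=(M/\ln M)^{1/3}$, $n=\lceil D\ln M\rceil$ and $g=\lceil M/D\rceil$. There are three cases.

- If $w(\ell)=0$ or $w(g)=0$, apply (6) with that size as $m$ and any $q$ with $w(q)>0$.
- If $0<w(g)\le w(\ell)/D$, apply (6) with $m=g$ and $q=\ell$.
- Otherwise, apply (7) with $m=q=\ell$, using $\ell/n\asymp1/D$ and $n^2/g^2\asymp n/M\asymp1/D^2$.

Each case gives $1/\mathrm{Dist}\lesssim1/D$.

*Upper bounds: common part.* Let $V=\mathrm{MAP}(\pi)$. Since $t_r$ is nondecreasing and $\sum_{r\ge n}c_r=1/n$, identity (5) gives
$$
\mathbb E[t_n^2/s]\le2nV,\qquad \mathbb Es\le2MV,\qquad \mathbb E[\mathbf 1\{t_n>n/2\}/s]\le8V/n. \tag{9}
$$
By the Cauchy–Schwarz inequality, $\mathbb Et_n\le2V\sqrt{nM}$ and $\Pr(t_n>n/2)\le4V\sqrt{M/n}$. So whenever $w\le2$, the quantities of Lemma 3 satisfy
$$
\alpha\lesssim V\sqrt{M/n},\qquad\gamma\lesssim VM. \tag{10}
$$

Define
$$
\rho(m)=\frac1{mV}\max_{|S|=m}\mathbb E\big[|Y\cap S|^2/s\big].
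$$
By (9), $\rho(m)\le2M/m$. Applying (5) to an optimal ranking gives
$$
\frac{\max_{\pi'}\mathrm{MAP}(\pi')}V\le2+\sum_{m<M}\frac{\rho(m)}m,\qquad
\sum_{m>m_0}\frac{\rho(m)}m\lesssim\frac M{m_0}\quad(m_0\ge1). \tag{11}
$$
For any $n$ and $|S|=m$, we have $|Y\cap S|^2\le2t_n^2+2\min(s,m)\sum_{j\in S\setminus T_n}y_j$. Hence
$$
\rho(m)\le\frac{4n}m+\frac2V\max_{j\notin T_n}\mathbb E[y_j\min(1,m/s)]. \tag{12}
$$
For a real $X\ge1$, we use (12) with $n=\min(M,\lceil mX\rceil)$. Then $n/m\le2X$. Moreover, either $n\ge mX$, or $n=M$ and the last term is absent.

*Upper bound in item 1.* For type $B$, we have $\min(1,m/s)\le5\max(1,m/B)\,w(s)$. So (12) and (3) give
$$
\rho(m)\lesssim\frac nm+\max\Big(1,\frac mB\Big)\frac{\alpha+\gamma/n}V. \tag{13}
$$
Also $ws\le2B$, so $\gamma\lesssim BV\sqrt{M/n}$. Together with (10), this gives
$$
\rho(m)\lesssim X+\max\Big(1,\frac mB\Big)\left[\sqrt{\frac M{mX}}+\min\Big\{\frac{B\sqrt M}{(mX)^{3/2}},\frac M{mX}\Big\}\right]. \tag{14}
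$$
The right side is $O(X_m)$ for the choice
$$
X=X_m=\begin{cases}(M/m)^{1/3}+\min\{(B^2M/m^3)^{1/5},(M/m)^{1/2}\},& m\le B,\\[2pt]
(mM/B^2)^{1/3}+(M/m)^{1/5},& m>B.\end{cases}
$$
For $m\le B$ we have $X_m\le m^{-1/3}(M^{1/3}+H)$. So these $m$ contribute $O(M^{1/3}+H)$ to (11). The range $B<m\le\sqrt{MB}$ contributes $O(\sqrt{M/B}+M^{1/5})$, and larger $m$ contribute $O(\sqrt{M/B})$. This proves item 1 for $B\ge\ln M$.

Now let $B<\ln M$. For $m\le M^{1/4}$ we have $X_m\lesssim M^{5/12}$, so these $m$ contribute $O(M^{5/12}\ln M)$. The range $m>\sqrt{M\ln M}$ contributes $O(\sqrt{M/\ln M})$.

For the remaining $m$, we choose $n$ by averaging. Identity (5) implies
$$
\sum_{n<M}\frac1{n+1}\cdot\frac{\mathbb E[t_n/s]}n\le V .
$$
So some $n\in[m,mM^{1/4}]$ has $\mathbb E[t_n/s]/n\lesssim V/\ln M$. For this $n$, the bound $w\le2B/s$ gives $\alpha\lesssim BV/\ln M$. By (13),
$$
\rho(m)\lesssim M^{1/4}+\frac m{\ln M}+\sqrt{\frac Mm}\lesssim M^{3/8}+\frac m{\ln M}.
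$$
These $m$ also contribute $O(\sqrt{M/\ln M})$, which completes item 1.

*Upper bound in item 2.* Let $m\le B$. Since $\bar w_B(s)=1$ for $s\le B$,
$$
\mathbb E[y_j\min(1,m/s)]\le\mathbb E[\bar w_By_j]+\frac{m\,\mathbb Es}{B^2}.
$$
Lemma 2 and (9) give $\gamma\le16B^2\,\mathbb E[\mathbf 1\{t_n>n/2\}/s]\lesssim B^2V/n$. By (3), (9), (10) and (12),
$$
\rho(m)\lesssim X+\sqrt{\frac M{mX}}+\min\Big\{\frac{B^2}{(mX)^2},\frac M{mX}\Big\}+\frac{mM}{B^2}.
$$
Take $X=(M/m)^{1/3}+\min\{(B/m)^{2/3},(M/m)^{1/2}\}$. Then
$$
\rho(m)\lesssim m^{-1/3}(M^{1/3}+\bar H)+mM/B^2 .
$$
These $m$ contribute $O(M^{1/3}+\bar H+M/B)$ to (11). The range $m>B$ contributes $O(M/B)$. ∎

### 4.4 A damped cap

The two metrics call for different caps. If $B\le M^{4/7}$, truncation has Prec@$1$ distortion $\Omega(M^{3/7})$ by Corollary 1. If $B\ge M^{4/7}$, it has MAP distortion $\Omega(M^{3/7})$ by Theorem 2. Discarding has Prec@$1$ distortion $\Omega(\sqrt M)$ for every $B$. A small change to the rule removes this conflict.

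**Theorem 3.** *Let $B=\lceil M^{1/3}\rceil$. Give weight $1$ to the first $B$ blocks of a session and weight $1/B$ to all later ones. Under Assumption 1, this rule has distortion $O(M^{1/3})$ for MAP, and for Prec@$K$ and NDCG@$K$ at every $K\le h$.*

*Proof.* The total weight is $(1-1/B)\min(Z,B)+Z/B$. Hence $w=(1-1/B)w_B+1/B$, and
$$
\max(w_B,1/B)\le w\le\min(1,\,w_B+1/B).
$$
Thus $w_*\le1$, $W\lesssim B^2$ and $1/w(m)\le\min\{B,5\max(1,m/B)\}$. It follows that
$$
\Lambda_K\le\Lambda_1\lesssim\max_m\Big(1+\frac B{\sqrt m}\Big)\min\{B,\max(1,m/B)\}\lesssim B,
$$
as one checks on the ranges $m\le B$, $B<m\le B^2$ and $m>B^2$. Theorem 1 gives the claims for the top of the list.

For MAP, inequalities (10) and (13) still hold, and now $\gamma\lesssim BV\sqrt{M/n}+VM/B$. Since $M\le B^3$, the minimum in (14) can be replaced by $B\sqrt M/(mX)^{3/2}+M/(BmX)$. Take the same $X_m$. For this $B$, the minimum in the definition of $X_m$ is attained by its first argument, up to a constant factor. So it only remains to bound the new term.

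For $m\le B$, it is at most $(M/m)^{2/3}/B\le(M/m)^{1/3}\le X_m$. For $m>B$, after multiplication by $m/B$, it is at most $B/X_m$. This is $O(X_m)$ because $X_m\gtrsim B^{2/3}$. Hence $\rho(m)\lesssim X_m$, and the same summation gives $O(M^{1/3}+H+\sqrt{M/B})=O(M^{1/3})$. ∎

## 5 Comparison of the rules

Table 1 collects the orders of the distortion under Assumption 1, for $K\le M/2$.

| Rule | Prec@$K$ | MAP |
|---|---|---|
| Normalized pairwise loss, or truncation at $B=1$ | $M$ | $\sqrt{M/\ln M}$ |
| No cap | $\sqrt{M/K}$ | $\sqrt M$ |
| Discarding, best $B$ | $\sqrt{M/K}$ | $M^{2/5}$, at $B\asymp M^{3/5}$ |
| Truncation, best $B$ | $(M/K)^{1/3}$, at $B\asymp(M^2K)^{1/3}$ | $M^{1/3}$, at $B\asymp M^{1/3}$ |
| Damped cap | $O(M^{1/3})$ | $O(M^{1/3})$ |
| Any rule | $\Omega((M/K)^{1/3})$ | $\Omega((M/\ln M)^{1/3})$ |

*Table 1: Worst-case distortion of the population minimizer.*

**The upper threshold.** With a well-chosen cap, the block loss is polynomially better than the normalized pairwise loss that it was designed to minimize. For fixed $K$, it is also polynomially better than the uncapped block loss.

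Construction II shows what the cap protects against. Take $w\equiv1$, $k=m=q=1$, $n\asymp\sqrt M$ and $g=h$. An item clicked in about a quarter of all sessions is then ranked below $n$ items, each clicked with probability $O(M^{-1/2})$. The heavy sessions make up only a fraction $O(M^{-1/2})$ of the data.

**The lower threshold.** Dropping the sessions with fewer than $b\ge2$ blocks makes $w(1)=0$. The Prec@$K$ distortion is then infinite by Theorem 1. The MAP distortion is at least $M$ by (6). This is the worst possible value, since $\mathrm{AP}\ge1/M$ always.

## 6 Conclusion

Under Assumption 1, we determined the worst-case quality of the ranking that the SAROS objective defines, as a function of its cap. A suitable cap brings the distortion down to the cube root of the list length, and no nonnegative weighting of blocks by click pattern lowers this exponent. For Prec@$K$ and NDCG@$K$, the barrier comes from the logistic block loss and not from the data, since sorting by click probability is optimal for both.

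These are worst-case statements about exact minimizers. They do not cover positive regularization, non-uniform display orders, or the effect of sharing low-dimensional embeddings among distinct users. For MAP, a factor $(\ln M)^{1/3}$ remains between the best cap and the lower bound for arbitrary rules.
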